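# Convexifying the set of structured matrices of bounded rank: applications to the relaxations of the rank of block Hankel and Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Hiriart-Urruty and Le showed that the convex hull of the matrices of rank at most $k$ in a spectral ball is the intersection of that ball with a nuclear ball. We extend this description to real block Hankel and block Toeplitz matrices, for every $k\ge2$, up to a dilation factor $O(\sqrt\rho)$. Here $\rho\ge1$ is the aspect ratio of the array of blocks, and the implied constant is absolute. The same factor serves for the balls of all unitarily invariant norms. For the spectral norm, the order $\sqrt\rho$ is optimal when $k$ is smaller than the numbers of block rows and block columns, and equality can fail even for square arrays. We deduce two-sided estimates of the quasiconvex and convex hulls of the structured rank function in the interior of a spectral ball.

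**Keywords** Rank of a matrix · Block Hankel matrix · Nuclear norm · Unitarily invariant norm · Convex and quasiconvex hulls

## 1 Introduction

Rank constraints often come with a linear structure. In system identification, for instance, the order of a model is the rank of a block Hankel matrix [5]. The usual relaxation convexifies the rank constraint first and imposes the structure afterwards. The tightest convex relaxation takes these steps in the opposite order. This paper determines how far apart the two can be. We begin with notation.

- $\mathcal M_{m,n}(\mathbb R)$ is the space of real matrices with $m$ rows and $n$ columns, and $p:=\min(m,n)$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$.
- The spectral, Frobenius and nuclear norms are $\|\cdot\|_{sp}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Ky Fan norms are $\|M\|_{(l)}:=\sigma_1(M)+\dots+\sigma_l(M)$. The Euclidean norm of a vector is $|\cdot|$.
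- Fix positive integers $P\le Q$ and $d,d'$, and set $m=Pd$, $n=Qd'$, $\rho:=Q/P$. The space of block Hankel matrices is
$$\mathcal H:=\{(h_{i+j})_{0\le i<P,\ 0\le j<Q}\mid h_t\in\mathcal M_{d,d'}(\mathbb R)\}.$$
Transposition covers the case $P>Q$. Reversing the block columns transfers all our statements to block Toeplitz matrices.
- For an integer $k\ge0$ and $r>0$,
$$S_k:=\{M\in\mathcal M_{m,n}(\mathbb R)\mid \operatorname{rank}M\le k\},\qquad S_k^r:=\{M\in S_k\mid\|M\|_{sp}\le r\},$$
$$H_k:=\mathcal H\cap S_k,\qquad H_k^r:=\mathcal H\cap S_k^r.$$

The main theorem of Hiriart-Urruty and Le [9] states that
$$\operatorname{co}S_k^r=\{M\mid \|M\|_{sp}\le r\text{ and }\|M\|_*\le rk\}.\tag{1}$$
This describes $\operatorname{co}H_k^r$ when $P=1$, since $\mathcal H$ is then the whole space. It was extended to unitarily invariant norms by Grussler and Giselsson [6], and to more general sets defined through singular values by Kim, Tawarmalani and Richard [10]. These results decompose a matrix along its singular vectors, which destroys the Hankel structure. The resulting hulls are nevertheless used as relaxations of Hankel problems [7].

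Two earlier results bear directly on the structured question. Li and Xie [11] showed that, after $c$ linear constraints are added to such a hull, the extreme points have rank at most $k+\lfloor\sqrt{2c+9/4}-3/2\rfloor$. For scalar Hankel matrices $c=(P-1)(Q-1)$, and for $k\ge2$ this bound is at least the full rank $P$. Bonsall and Walsh [2], following Peller and Coifman–Rochberg, treated the case $k=1$ for infinite scalar Hankel operators over $\mathbb C$, with the factor $8/\pi$. See [15] for its use in identification.

We treat finite arrays, blocks of any size, all ranks $k\ge2$ and all unitarily invariant norms. To our knowledge, no bound independent of the rank and the dimensions was available, even for square scalar Hankel matrices. As applications, we estimate the quasiconvex and convex hulls of
$$\operatorname{rank}^{\mathcal H}_r(M):=\begin{cases}\operatorname{rank}M&\text{if }M\in\mathcal H\text{ and }\|M\|_{sp}\le r,\\+\infty&\text{otherwise.}\end{cases}$$

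## 2 The main result

Set
$$C_\rho:=3100+72\sqrt\rho,\qquad D_\rho:=12000+30\rho .$$
We have not tried to optimize the numerical constants.

**Theorem 1** *Let $k\ge2$ and $r>0$.*

*(i) We have*
$$\operatorname{co}H_k^r\ \subset\ \{M\in\mathcal H\mid\|M\|_{sp}\le r\text{ and }\|M\|_*\le rk\}\ \subset\ C_\rho\operatorname{co}H_k^r.\tag{2}$$
*More generally, if $B$ is the closed unit ball of any unitarily invariant norm, then*
$$\operatorname{co}(H_k\cap B)\ \subset\ \mathcal H\cap\operatorname{co}(S_k\cap B)\ \subset\ C_\rho\operatorname{co}(H_k\cap B).\tag{3}$$

*(ii) Every $M\in\mathcal H$ is a convex combination of matrices $X\in H_k$ satisfying*
$$\|X-M\|_{sp}\le D_\rho\|M\|_*/k.$$

*(iii) If $k<P$, the second inclusion in (2) is false when $C_\rho$ is replaced by any positive number smaller than $\sqrt{\rho/3}$.*

*Proof* By (1), the inclusions (2) are a special case of (3). We prove (3), then (ii) and (iii).

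**First inclusion**

The set $\mathcal H\cap\operatorname{co}(S_k\cap B)$ is convex and contains $H_k\cap B$.

**Reverse inclusion, up to the factor $C_\rho$**

We split a block Hankel matrix into two corners and a central part. A splitting of this kind was used by Rochberg [14] for operators on the Paley–Wiener space. We work in the complexification $\mathcal H^{\mathbb C}$ and take real parts at the end.

Let $N:=P+Q-1$. For any complex $m\times n$ matrix $W$ with blocks $W_{ij}$, let $T(W)\in\mathcal H^{\mathbb C}$ be defined by the sequence
$$\frac1P\sum_{i+j=t}W_{ij},\qquad 0\le t<N.$$
The antidiagonal of index $t$ has $\min(t+1,P,N-t)$ blocks. Hence every $M=(h_{i+j})\in\mathcal H$ can be written as
$$M=G_0+T(M)+G_1,\tag{4}$$
where $G_0,G_1\in\mathcal H$ are defined by the sequences $(1-\frac{t+1}P)_+h_t$ and $(1-\frac{N-t}P)_+h_t$.

The numbers $(1-|l|/P)_+$ are the Fourier coefficients of a probability measure on the unit circle, given by the Fejér kernel. So $G_0$ is an average of matrices $(\zeta^{i+j+1}h_{i+j})$ with $|\zeta|=1$, all of which have the singular values of $M$. Reversing both the block rows and the block columns exchanges the roles of the two corners. Therefore
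$$\|G_0\|_{(l)}\le\|M\|_{(l)},\qquad\|G_1\|_{(l)}\le\|M\|_{(l)}\qquad\text{for all }l.\tag{5}$$

*Step 1: the corners.* Let $\mathcal H_\infty$ be the space of trace class operators $(h_{i+j})_{i,j\ge0}$ from $\ell^2(\mathbb C^{d'})$ to $\ell^2(\mathbb C^d)$. It is a separable Banach space for $\|\cdot\|_*$, and expectations below are Bochner integrals in this space.

We use the block version of the Adamyan–Arov–Krein theorem, due to Ball–Helton and Treil; see [12, Chapter 4].

> **(AAK)** For every $\Gamma\in\mathcal H_\infty$ and every integer $j\ge0$, there is $\Phi\in\mathcal H_\infty$ with $\operatorname{rank}\Phi\le j$ and $\|\Gamma-\Phi\|_{sp}=\sigma_{j+1}(\Gamma)$.

The first lemma is the estimate of Bonsall and Walsh [2]. We include a proof to show that the size of the blocks plays no role.

**Lemma 1** *Every $\Gamma\in\mathcal H_\infty$ is the expectation of a random element of $\mathcal H_\infty$ of rank at most one and of norm at most $\frac8\pi\|\Gamma\|_*$.*

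*Proof* Assume $\Gamma=(h_{i+j})\ne0$. Let $w_i$ be the Taylor coefficients of $(1-z)^{-3/2}$. Then $\sum_{i+j=t}w_iw_j=(t+1)(t+2)/2$. The log-convexity of the gamma function gives $w_i^2\le\frac4\pi(i+1)$. For $|z|<1$, set
$$\varphi(z):=\sum_{t\ge0}(t+1)(t+2)\bar z^th_t=2\sum_{i,j}w_iw_j\bar z^{i+j}\Gamma_{ij}.$$
The last expression makes sense for any trace class operator. For an operator $xy^*$, it equals $2(\sum w_i\bar z^ix_i)(\sum w_jz^jy_j)^*$.

Let $dA$ be the normalized area measure of the unit disc. We have
$$\int\Big|\sum_i w_i\bar z^ix_i\Big|^2dA=\sum_i\frac{w_i^2|x_i|^2}{i+1}\le\frac4\pi|x|^2,$$
and likewise for $y$. The Cauchy–Schwarz inequality and a singular value decomposition of $\Gamma$ give
$$\lambda:=\int\|\varphi(z)\|_*\,dA\le\frac8\pi\|\Gamma\|_*.$$

For a $d\times d'$ matrix $c$, the Hankel operator $E(z,c):=((1-|z|^2)z^{i+j}c)_{i,j}$ has the same nonzero singular values as $c$. Since $\int(1-|z|^2)|z|^{2t}dA=1/((t+1)(t+2))$, comparing blocks shows that $\Gamma=\int E(z,\varphi(z))\,dA$.

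Take a measurable singular value decomposition $\varphi(z)=\sum_l\sigma_l(z)u_l(z)v_l(z)^*$, and draw $(z,l)$ with density $\sigma_l(z)/\lambda$. The random operator $\lambda E(z,u_l(z)v_l(z)^*)$ has the required properties. □

To pass from rank one to an arbitrary rank, we start from Maurey's empirical method [13]. An empirical mean is unbiased, but its spectral norm may be too large. We reduce that norm by (AAK). This creates a bias, but the bias has at most half the original nuclear norm, so the procedure can be iterated.

**Lemma 2** *Let $\Gamma\in\mathcal H_\infty$ and let $\kappa\ge1$ be an integer. Then $\Gamma$ belongs to the $\|\cdot\|_{sp}$-closed convex hull of*
$$\{X\in\mathcal H_\infty\mid\operatorname{rank}X\le\kappa,\ \|X\|_{sp}\le\|\Gamma\|_{sp}+128\|\Gamma\|_*/\kappa\}.$$

*Proof* Let $f:\mathcal H_\infty\to\mathbb R$ be real-linear and continuous for $\|\cdot\|_{sp}$. Let $\mu$ be its supremum over the elements of rank at most $\kappa$ and spectral norm at most $1$. Put $a:=\|\Gamma\|_*$. By the separation theorem, it suffices to prove that
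$$f(\Gamma)\le\mu\,(\|\Gamma\|_{sp}+128a/\kappa).\tag{6}$$

Set $j:=\lfloor\kappa/122\rfloor$ and $K:=\kappa-j$. Then
$$\sqrt{j/K}\le1/11,\qquad\sqrt{K(j+1)}\ge11\kappa/122.$$
Let $Z$ be the mean of $K$ independent copies of the random operator of Lemma 1, and let $R:=Z-\Gamma$. Then $\mathbb ER=0$, and independence gives $\mathbb E\|R\|_F\le8a/(\pi\sqrt K)$.

Since $\sigma_{j+1}(R)\le\|R\|_F/\sqrt{j+1}$, (AAK) provides $\Phi\in\mathcal H_\infty$ of rank at most $j$ with
$$\|R-\Phi\|_{sp}\le\frac98\,\frac{\|R\|_F}{\sqrt{j+1}}.$$
The factor $9/8$ allows a measurable choice. Indeed, fix a sequence containing $0$ that is dense among the elements of rank at most $j$, and take its first term satisfying the inequality.

Because $\operatorname{rank}\Phi\le j$,
$$\|\Phi\|_*=\|\Phi\|_{(j)}\le\|R\|_{(j)}+j\|R-\Phi\|_{sp}\le\tfrac{17}8\sqrt j\,\|R\|_F.$$
Taking expectations, we obtain
$$\mathbb E\|\Phi\|_*\le\frac{17a}{11\pi}\le\frac a2,\qquad \mathbb E\|R-\Phi\|_{sp}\le\frac{9\cdot122}{11\pi}\,\frac a\kappa\le\frac{32a}\kappa .$$

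Let $\Gamma':=\mathbb E\Phi=\mathbb E(\Phi-R)$. The operator $Z-\Phi=\Gamma+(R-\Phi)$ has rank at most $\kappa$ and expectation $\Gamma-\Gamma'$. Consequently
$$f(\Gamma)-f(\Gamma')\le\mu\Big(\|\Gamma\|_{sp}+\frac{32a}\kappa\Big),\qquad\|\Gamma'\|_{sp}\le\frac{32a}\kappa,\qquad\|\Gamma'\|_*\le\frac a2 .$$
Repeat the construction with $\Gamma'$, and so on. The successive remainders tend to $0$, so summation gives
$$f(\Gamma)\le\mu\Big(\|\Gamma\|_{sp}+\sum_{l\ge0}2^{-l}\frac{64a}\kappa\Big).$$
This is (6). □

**Lemma 3** *Let $G$ be one of the corners in (4), and let $\kappa\ge1$ be an integer. Then $G$ is a convex combination of matrices $X\in\mathcal H^{\mathbb C}$ with*
$$\operatorname{rank}X\le\kappa,\qquad\|X-G\|_{sp}\le516\|G\|_*/\kappa.$$

*Proof* By symmetry, assume $G=G_0$. Its sequence vanishes for $t\ge P-1$. Hence bordering $G$ with zeros gives an operator $\Gamma\in\mathcal H_\infty$, with $a:=\|\Gamma\|_*=\|G\|_*$.

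Let $q:=\lfloor\kappa/2\rfloor$. By (AAK), there is $Y\in\mathcal H_\infty$ of rank at most $q$ with
$$\|\Gamma-Y\|_{sp}\le a/(q+1)\le2a/\kappa.$$
The first $q$ singular values of $\Gamma-Y$ therefore sum to at most $a$. The others satisfy $\sigma_{q+i}(\Gamma-Y)\le\sigma_i(\Gamma)$. Thus $\|\Gamma-Y\|_*\le2a$.

Apply Lemma 2 to $\Gamma-Y$ with the rank $\kappa-q\ge\kappa/2$. The operators it provides have norm at most $514a/\kappa$. Adding $Y$ to them, we see that $\Gamma$ lies in the closed convex hull of the Hankel operators of rank at most $\kappa$ within distance $516a/\kappa$ of $\Gamma$.

Truncation to $P\times Q$ blocks increases neither ranks nor spectral distances. Finally, the set in the statement is a compact subset of a finite-dimensional space, so its convex hull is closed. □

*Step 2: the central part.* The next lemma uses the upper barrier of Batson, Spielman and Srivastava [1], with a weighted potential of the kind used for column selection in [16].

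**Lemma 4** *Let $\tau>0$, let $\kappa\ge1$ be an integer, and let $(x_i,y_i)$ be finitely many pairs of nonzero vectors such that*
$$\sum x_ix_i^*\preceq\tau I,\qquad\sum y_iy_i^*\preceq\tau I,\qquad\sum(|x_i|^2+|y_i|^2)\le2\tau\kappa.$$
*Then $\sum x_iy_i^*$ is a convex combination of matrices $\sum w_ix_iy_i^*$ of spectral norm at most $4\tau$, each having at most $\kappa$ nonzero coefficients $w_i$.*

*Proof* Stack $x_i$ and $y_i$ into $z_i:=(x_i,y_i)/\sqrt{2\tau}$, and let $S:=\sum z_iz_i^*$. A positive semidefinite $2\times2$ block matrix is dominated by twice its block diagonal, so $S\preceq I$. Also $\operatorname{tr}S\le\kappa$.

Let $\Omega$ be the compact set of vectors $w\ge0$ with at most $\kappa$ nonzero entries and $\sum w_iz_iz_i^*\preceq4I$. For $w\in\Omega$, we have $\|\sum w_iz_iz_i^*-2I\|_{sp}\le2$. Taking the off-diagonal block gives $\|\sum w_ix_iy_i^*\|_{sp}\le4\tau$.

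It is thus enough to prove that $(1,\dots,1)\in\operatorname{co}\Omega$. By separation, given real numbers $f_i$ with sum $F$, we must find $w\in\Omega$ with $\sum w_if_i\ge F$. If $F\le0$, take $w=0$. Assume $F>0$.

Put $\delta:=2/\kappa$. Starting from $A=0$ and $u=2$, we maintain the conditions
$$A\prec uI,\qquad\operatorname{tr}\big(S(uI-A)^{-1}\big)\le\kappa/2.\tag{7}$$
Let $R:=(uI-A)^{-1}$ and $R':=((u+\delta)I-A)^{-1}$. Since $R-R'\succeq\delta R'^2$ and $S\preceq I$,
$$\Delta:=\operatorname{tr}(S(R-R'))\ge\delta\operatorname{tr}(SR'SR')>0.$$
Define
$$\lambda_i:=\frac{z_i^*R'SR'z_i}\Delta+z_i^*R'z_i.$$
Both terms are positive, the first because $S\succeq z_iz_i^*$. Moreover $\sum\lambda_i\le1/\delta+\kappa/2=\kappa$. Hence some index satisfies $f_i/\lambda_i\ge F/\kappa$.

Replace $A$ by $A+z_iz_i^*/\lambda_i$ and $u$ by $u+\delta$. The first condition in (7) persists because $\lambda_i>z_i^*R'z_i$. By the Sherman–Morrison formula, the new trace is
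$$\operatorname{tr}(SR')+\frac{z_i^*R'SR'z_i}{\lambda_i-z_i^*R'z_i}=\operatorname{tr}(SR')+\Delta=\operatorname{tr}(SR),$$
so the second condition persists too. After $\kappa$ steps, $u=4$. The accumulated weights then belong to $\Omega$ and satisfy $\sum w_if_i\ge F$. □

**Lemma 5** *Let $W$ be a complex $m\times n$ matrix and let $\kappa\ge1$ be an integer.*

*(a) If $\|W\|_{sp}\le s$ and $\|W\|_*\le2\kappa s$, then $T(W)$ is a convex combination of matrices $X\in\mathcal H^{\mathbb C}$ of rank at most $\kappa$ with $\|X\|_{sp}\le8\sqrt\rho\,s$.*

*(b) The matrix $T(W)$ is a convex combination of matrices $X\in\mathcal H^{\mathbb C}$ of rank at most $\kappa$ with $\|X-T(W)\|_{sp}\le2\rho\|W\|_*/\kappa$.*

*Proof* Assume $W\ne0$. Let $z$ range over the $N$th roots of unity, and write $\operatorname{av}$ for the average over $z$. Let $a(z)$ be the block column $(z^iI_d)_{0\le i<P}$, and let $b(z)$ be the block column $(\bar z^jI_{d'})_{0\le j<Q}$. Then
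$$a^*a=PI,\qquad b^*b=QI,\qquad\operatorname{av}(aa^*)=I,\qquad\operatorname{av}(bb^*)=I.$$
For any $d\times d'$ matrix $c$, the matrix $acb^*=(z^{i+j}c)$ is block Hankel. With $c(z):=a(z)^*Wb(z)=\sum\bar z^{i+j}W_{ij}$, we have
$$T(W)=\frac1P\operatorname{av}(acb^*),\qquad\operatorname{av}\|c\|_*\le\|W\|_*.\tag{8}$$
The inequality follows from Cauchy–Schwarz when $W$ has rank one, and then from a singular value decomposition in general.

(a) For each $z$ and each nonzero term $\sigma uv^*$ in a singular value decomposition of $c(z)$, set
$$x:=\Big(\frac{\sigma\sqrt\rho}{NP}\Big)^{1/2}a(z)u,\qquad y:=\Big(\frac\sigma{\sqrt\rho\,NP}\Big)^{1/2}b(z)v.$$
Each $xy^*$ is block Hankel. By (8),
$$\sum xy^*=T(W),\qquad\sum|x|^2=\sum|y|^2=\sqrt\rho\,\operatorname{av}\|c\|_*\le2\sqrt\rho\,s\kappa.$$
Since $\|c\|_{sp}\le\sqrt{PQ}\,s$,
$$\sum yy^*=\frac1{\sqrt\rho\,P}\operatorname{av}\big(b(c^*c)^{1/2}b^*\big)\preceq sI.$$

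The vectors $x$ need a finer estimate. Let $\xi$ be a unit vector and $f(z):=a(z)^*\xi$, so that $\operatorname{av}|f|^2=1$. We have $aa^*=\sum_{|l|<P}z^lJ_l$, where the $J_l$ are truncated block shifts, of norm $1$. Therefore
$$c^*f=\sum_{|l|<P}z^l\,b^*W^*J_l\xi.$$
The quadratic mean of the term of index $l$ is $|W^*J_l\xi|\le s$. Hence $(\operatorname{av}|c^*f|^2)^{1/2}\le2Ps$, and
$$\xi^*\Big(\sum xx^*\Big)\xi=\frac{\sqrt\rho}P\operatorname{av}\big(f^*(cc^*)^{1/2}f\big)\le\frac{\sqrt\rho}P\operatorname{av}\big(|f|\,|c^*f|\big)\le2\sqrt\rho\,s.$$
Lemma 4 with $\tau=2\sqrt\rho\,s$ proves (a).

(b) Write $T(W)=UDV^*$. Here $D$ is block diagonal with blocks $c(z)/P$, and $U,V$ are the block rows $(a(z)/\sqrt N)_z$ and $(b(z)/\sqrt N)_z$. Both $U$ and $V$ have norm $1$.

Put $\eta:=2\rho\|W\|_*/\kappa$. By (8) and $N/P\le2\rho$, the singular values of the blocks of $D$ can be listed as $\eta\theta_i$, with $\sum\theta_i\le\kappa$.

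As in [9], we use the fact that the polytope $\{x\mid 0\le x_i\le1,\ \sum x_i\le q\}$ has integer vertices when $q\ge0$ is an integer. Apply this to the fractional parts of the $\theta_i$, with $q=\kappa-\sum\lfloor\theta_i\rfloor$. It shows that $\theta$ is a convex combination of nonnegative integer vectors $\nu$ with $\sum\nu_i\le\kappa$ and $|\nu_i-\theta_i|\le1$.

Replacing each singular value $\eta\theta_i$ by $\eta\nu_i$ gives a block diagonal matrix $D_\nu$ of rank at most $\kappa$, with $\|D_\nu-D\|_{sp}\le\eta$. The block Hankel matrices $UD_\nu V^*$ prove (b). □

*Step 3: assembling the parts.* For $k\ge p$ the first two sets in (3) coincide, so assume $k<p$. By von Neumann's theorem, the norm defining $B$ has the form $\|X\|=g(\sigma(X))$, with $g$ a symmetric gauge function. This formula extends it to a norm on complex matrices.

Let $M\in\mathcal H\cap\operatorname{co}(S_k\cap B)$, and let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. Then
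$$g(\sigma(M))\le1,\qquad g(\mathbf 1_k)\|M\|_*/k\le1.$$
Indeed, both inequalities define convex sets and hold on $S_k\cap B$, the second by averaging over the permutations of the first $k$ singular values. Symmetric gauge functions are monotone for weak majorization. Hence, for $\alpha,\beta\ge0$ and $\operatorname{rank}X\le k$,
$$\Big[\ \|X\|_{(l)}\le\alpha\|M\|_{(l)}+\beta\,\frac lk\|M\|_*\ \text{ for all }l\le k\ \Big]\ \Longrightarrow\ \|X\|\le\alpha+\beta.\tag{9}$$

Put $\kappa:=\lfloor k/2\rfloor\ge k/3$. By Lemma 3 and (5), each corner is a convex combination of elements of $\mathcal H^{\mathbb C}$ of rank at most $\kappa$ to which (9) applies with $\alpha=1$ and $\beta=1548$. Their norms are at most $1549$.

For the central part, choose $J\ge0$ with $2^{J+1}-1\le\kappa<2^{J+2}-1$. Then $k\le2\kappa+1<2^{J+3}$. Set $s_j:=\sigma_{2^j}(M)$ for $0\le j\le J$, and $s_{J+1}:=0$. In a fixed singular value decomposition of $M$, replace each $\sigma_i$ by $\min(\sigma_i,s_j)-\min(\sigma_i,s_{j+1})$, and call the result $M_j$. Thus $M=\sum_{j=0}^JM_j$. Define
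$$\tau_j:=s_j-s_{j+1}\quad(j<J),\qquad\tau_J:=2^{-J}\|M\|_*\le8\|M\|_*/k.$$
We have $\operatorname{rank}M_j<2^{j+1}$ for $j<J$, and $s_J\le\tau_J$. It follows that, for every $j\le J$,
$$\|M_j\|_{sp}\le\tau_j,\qquad\|M_j\|_*\le2\cdot2^j\tau_j.$$

Apply Lemma 5(a) to each $M_j$ with the rank $2^j$. It shows that $T(M)$ is a convex combination of sums $X=\sum_jX_j$, where $X_j\in\mathcal H^{\mathbb C}$, $\operatorname{rank}X_j\le2^j$ and $\|X_j\|_{sp}\le8\sqrt\rho\,\tau_j$. Such a sum has rank at most $\kappa$, and
$$\|X\|_{(l)}\le8\sqrt\rho\sum_j\tau_j\min(l,2^j)=8\sqrt\rho\sum_{i=1}^l\ \sum_{j:\,2^j\ge i}\tau_j\le8\sqrt\rho\sum_{i=1}^l\big(\sigma_i(M)+\tau_J\big).$$
By (9), $\|X\|\le72\sqrt\rho$.

The three terms of (4) are real, so we may replace each matrix $X$ above by $\operatorname{Re}X=(X+\bar X)/2$. This keeps the structure, does not increase the norm, and gives rank at most $2\kappa\le k$. Hence
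$$M\in(2\cdot1549+72\sqrt\rho)\operatorname{co}(H_k\cap B)\subset C_\rho\operatorname{co}(H_k\cap B),$$
which proves (i).

**Decomposition near a given matrix**

Suppose $k\ge6$, and put $\kappa:=\lfloor k/6\rfloor\ge k/11$. Apply Lemma 3 to the corners and Lemma 5(b) to $T(M)$, add the results, and take real parts. This writes $M$ as a convex combination of matrices $X\in H_{6\kappa}\subset H_k$ with
$$\|X-M\|_{sp}\le11(1032+2\rho)\|M\|_*/k\le D_\rho\|M\|_*/k.$$

Suppose $2\le k\le5$. View $M$ as the mean of $3G_0$, $3T(M)$ and $3G_1$. Apply the same lemmas to each term separately with $\kappa=1$, and take real parts. By (4) and (5), $\|T(M)\|_{sp}\le3\|M\|_*$. The resulting matrices $X\in H_2$ therefore satisfy
$$\|X-M\|_{sp}\le\max(1552,\ 10+6\rho)\|M\|_*\le D_\rho\|M\|_*/5.$$
This proves (ii).

**Optimality of the order $\sqrt\rho$**

Let $k<P$, and suppose that the second inclusion in (2) holds with a factor $\gamma>0$. By homogeneity, take $r=1$. We may assume $d=d'=1$. Indeed, scalar matrices embed in the $(1,1)$ entries of the blocks, and extracting these entries increases neither rank nor norm. The middle set in (2) contains a matrix of norm $1$, so $\gamma\ge1$.

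Put $L:=\lfloor(Q-P)/2\rfloor$ and $t_0:=P-1+L$. We claim that every $X=(h_{i+j})\in H_k^1$ satisfies
$$|h_{t_0}|\le\frac k{\sqrt{P(L+1)}}.\tag{10}$$
The argument is a discrete form of the translation argument for exponential sums; compare Borwein and Erdélyi [3].

The first $k+1$ rows of $X$ are linearly dependent. So there is $c\ne0$ with $\sum_{i=0}^kc_ih_{i+j}=0$ for $0\le j<Q$. The windows $(h_s,\dots,h_{s+L})$ with $0\le s\le Q-1-L$ all satisfy this recurrence, and hence span a space $V$ of dimension at most $k$. The orthogonal projector onto $V$ has trace at most $k$. Thus some index $i\in\{0,\dots,L\}$ satisfies
$$v_i^2\le\frac k{L+1}|v|^2\qquad\text{for all }v\in V.$$
Apply this to the window $v$ starting at $t_0-i$. Its indices lie in $[P-1,Q-1]$, so each of its entries occurs $P$ times in $X$. Therefore $|v|^2\le\|X\|_F^2/P\le k/P$, and (10) follows.

Now consider the Hankel matrix whose sequence equals $k/P$ at $t_0$ and $0$ elsewhere. It has $P$ singular values equal to $k/P$, so it belongs to the middle set in (2). By (10), $\gamma^2\ge(L+1)/P\ge(\rho-1)/2$. Finally,
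$$\gamma^2\ge\max\Big(1,\frac{\rho-1}2\Big)\ge\frac\rho3.$$
This proves (iii) and completes the proof of Theorem 1. □

**Remarks**

1. Maximizing a linear form over the middle set in (2) is a semidefinite program. Its value lies between the maximum over $H_k^r$ and $C_\rho$ times that maximum. By (ii), the factor can be brought close to $1$ at the cost of a proportional increase in rank. For $0<\varepsilon\le1$, the middle set is contained in $(1+\varepsilon)\operatorname{co}H_{k'}^r$, with $k'=\lceil D_\rho k/\varepsilon\rceil$.

2. *The equality (1) does not survive, even with a much larger rank.* Take $P=Q$ and $d=d'=1$. For $k<P$, the Hankel matrices of rank at most $k$ form the cone over a secant variety of the rational normal curve, which has dimension $2k$ [8, Lecture 9]. The union of their ranges is therefore a semialgebraic set of dimension at most $3k$. It has empty interior in $\mathbb R^P$ if $k<P/3$.

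   Let $e_0$ be the first basis vector, and perturb $e_0e_0^T$ by a small Hankel matrix $\Delta$. The leading eigenvector, normalized by $v_0=1$, depends smoothly on $\Delta$. Its differential at $0$ is $\Delta\mapsto(0,\Delta_{1,0},\dots,\Delta_{P-1,0})$, which has rank $P-1$. So the multiples of these eigenvectors fill a set with nonempty interior.

   After scaling, we obtain $M\in\mathcal H$ and a unit vector $v$ with $\|M\|_{sp}=1$, $\|M\|_*\le2$ and $Mv=v$, where $v$ lies in the range of no Hankel matrix of rank less than $P/3$. In any convex decomposition of $M$ into Hankel matrices $X$ of norm at most $1$, each term of positive weight satisfies $v^TXv=1$, hence $Xv=v$. Every such term has rank at least $P/3$.

3. *The assumption $k\ge2$ is needed over $\mathbb R$.* Take $P=Q=4q$ and $d=d'=1$. An element of $H_1^1$ has the form $\pm uu^T$, where $|u|\le1$ and $u$ is a geometric sequence or a multiple of the last basis vector. Its diagonal is monotone, has constant sign, and sums to at most $1$ in absolute value. The variation of this diagonal over the indices $q-1,\dots,3q$ is thus at most $1/q$.

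   The matrix $P^{-1}(\cos\frac{\pi(i+j)}2)_{i,j}$ has nuclear norm at most $1$, and the corresponding variation is at least $1$. So for $k=1$ the factor is at least $P/4$. Over $\mathbb C$ no real parts are taken, and the proof gives (i) and (ii) for all $k\ge1$.

## 3 A first application: the quasiconvex hull of the structured rank function

### 3.1 Reminders on quasiconvexity

A function is quasiconvex when all its sublevel sets $[f\le\alpha]$ are convex. The largest quasiconvex minorant $f_q$ of $f$ is given by Crouzeix's formula (see [9, Section 3.1]):
$$f_q(x)=\inf\{\alpha\mid x\in\operatorname{co}[f\le\alpha]\}.\tag{11}$$
Without structure, the quasiconvex hull of the rank on the spectral ball of radius $r$ is $\lceil\|M\|_*/r\rceil$ [9, Theorem 2].

### 3.2 Two-sided estimates of the quasiconvex hull

For $M\in\mathcal H$ with $\|M\|_{sp}<r$, define
$$\psi_r(M):=\begin{cases}C_\rho\,\dfrac{\|M\|_*}r&\text{if }\|M\|_{sp}\le r/C_\rho,\\[2ex] D_\rho\,\dfrac{\|M\|_*}{r-\|M\|_{sp}}&\text{otherwise.}\end{cases}$$

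**Theorem 2** *For every $M\in\mathcal H$ with $\|M\|_{sp}<r$,*
$$\Big\lceil\frac{\|M\|_*}r\Big\rceil\le(\operatorname{rank}^{\mathcal H}_r)_q(M)\le\max\big(2,\lceil\psi_r(M)\rceil\big).$$

*Proof* The left-hand side is a quasiconvex minorant of $\operatorname{rank}_r^{\mathcal H}$, which gives the lower bound.

Let $k:=\max(2,\lceil\psi_r(M)\rceil)$. We claim that
$$M\in\operatorname{co}H_k^r.\tag{12}$$
If $\|M\|_{sp}\le r/C_\rho$, then $\|M\|_*\le kr/C_\rho$, and we apply (2) with the radius $r/C_\rho$. Otherwise, the matrices given by Theorem 1(ii) have spectral norm at most $\|M\|_{sp}+D_\rho\|M\|_*/k\le r$. This proves (12), and (11) gives the upper bound. □

## 4 One more relaxation: the convex hull of the structured rank function

Fazel [4] proved that, without structure, the convex hull of the rank on the spectral ball of radius $r$ is $\|M\|_*/r$. The structured counterpart is the following.

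**Theorem 3** *For every $M\in\mathcal H$ with $\|M\|_{sp}<r$,*
$$\frac{\|M\|_*}r\le\operatorname{co}(\operatorname{rank}_r^{\mathcal H})(M)\le2\psi_r(M).$$

*Proof* The left-hand side is a convex minorant of $\operatorname{rank}_r^{\mathcal H}$. For the upper bound, assume $M\ne0$ and write $\psi:=\psi_r(M)$.

If $\psi\ge1$, then (12) bounds the convex hull at $M$ by $\max(2,\lceil\psi\rceil)\le2\psi$.

Suppose $\psi<1$. Since $C_\rho\le D_\rho$, we have $\|M/\psi\|_*\le r/C_\rho$. By (2) with $k=2$ and the radius $r/C_\rho$, the matrix $M/\psi$ belongs to $\operatorname{co}H_2^r$. The convex hull is therefore at most $2$ at $M/\psi$, and it vanishes at $0$. By convexity, it is at most $2\psi$ at $M$. □

**Remarks**

1. For square arrays and $\|M\|_{sp}\le r/2$, Theorem 3 shows that $\|M\|_*/r$ is within an absolute constant factor of the largest convex minorant of the structured rank. The constant depends on neither the number nor the size of the blocks.

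2. The strict inequality $\|M\|_{sp}<r$ matters in Theorems 2 and 3. Take $r=1$ and the matrix of Remark 2 in Section 2. Its nuclear norm is at most $2$, while both hulls are at least $P/3$ there. So no dimension-free bound in terms of the nuclear norm holds on the boundary of the ball.
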